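\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Topology of Data Foliations:\\
Rigidity for generic ample ReLU classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
A ReLU classifier induces a singular foliation of its data space through the Data Information Matrix (DIM), as Novelli, Tron, Latini and Fioresi recently proved. We ask whether this existence theorem can be improved to a stability or finiteness theorem, and we find that it cannot, even up to homeomorphism. Consider fully connected networks with biases, of any depth, with $C\ge3$ classes, input dimension $d\ge4(C-1)$ and generic parameters. Assume that they are \emph{ample}, which holds for example when every input activates at least $d+C-1$ neurons in each hidden layer. We prove that two such networks have homeomorphic foliations if and only if they are the same classifier, up to a Euclidean similarity of the data space and an invertible affine change of the reduced scores. This gives a lower bound on the number of topological moduli, which is optimal up to an additive term depending only on $d$ and $C$. A local version, at points where enough neurons vanish and enough are active, also applies to narrow and to bias-free networks. It shows that the Euclidean angles between activation boundaries are topological invariants of the foliation. The local result is false for two classes.

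\section{Introduction}

One way to approach the manifold hypothesis is to let a classifier supply the geometry of the data space. Grementieri and Fioresi \cite{gf} considered the distribution $\cD$ spanned by the input gradients of the predicted probabilities, that is, by the columns of the DIM. They showed that for ReLU networks it is integrable at smooth points. Its singular set was located in \cite{tf}, and its leaves were studied by moving frames in \cite{cartan}. Novelli, Tron, Latini and Fioresi \cite{ntlf} then passed to the whole data space. They proved that a non constant $\cD$ is generically non smooth, and that setting it to zero on a null set produces a smooth integrable distribution $\widehat\cD$. Every ReLU classifier thus has a global singular foliation.

To use this foliation as a description of data, one would like it to persist under small changes of the weights, at least up to homeomorphism. One would also like a finite list of models for its singularities. Both hopes look reasonable. In each linear region the leaves are parallel affine slices, no leaf passes from one region to another, and a given architecture allows only finitely many combinatorial arrangements of regions.

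In this paper we show that both hopes fail, and by the largest possible margin. Take $C\ge3$ classes, $d\ge4(C-1)$ inputs, and generic networks with biases in which enough neurons are active at every input. Then the homeomorphism type of the foliation determines the classifier, up to a similarity of $\R^d$ and an affine change of the reduced scores (Thm.~\ref{global}). These transformations visibly preserve the type, so the theorem is a complete topological classification for this class. The homeomorphism is not assumed to be differentiable or close to the identity, and the two networks may have different architectures. For one hidden layer of large width $n$ we obtain at least $n(d+C-1)-O(d^2)$ independent topological moduli, which is all but $O(d^2)$ of the parameters of the classifier.

Several earlier ideas are related to ours. Topological rigidity of generic foliations was discovered by Ilyashenko \cite{il} for polynomial foliations of the complex plane, where it comes from holonomy; see also \cite{lss}. Here all leaves are convex and there is no holonomy. We use instead the rigidity of webs \cite{dj,nakai}, in its elementary form for parallel hyperplanes. The new steps are to find such a web inside the singular set, where the foliation consists only of points, and to deduce metric information from it. In machine learning, identifiability theorems \cite{rk,pl,gm} recover parameters from the function that a network computes. We borrow from them the observation that an activation boundary bends only at boundaries of earlier layers. Our theorem starts from much less, an unlabelled partition of space known up to homeomorphism, and recovers the function. The cell structure that we use is due to Grigsby and Lindsey \cite{gl} and Masden \cite{masden}. We know of no earlier result on the topological classification of DIM foliations.

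The plan is the following.

In Sec.~\ref{prelim} we describe the foliation and state our hypotheses on the network.

In Sec.~\ref{models} we write down a model of the network near a singular point and list the nondegeneracy conditions that we need. App.~\ref{app-gen} proves that they are generic.

In Sec.~\ref{loc-sec} we classify nondegenerate singularities up to homeomorphism, and we deduce instability.

In Sec.~\ref{glob-sec} we prove the global theorem and the lower bound on moduli. App.~\ref{app-ex} shows that our hypotheses hold for wide random networks, and that two classes do not suffice for local rigidity.

\section{Preliminaries on the DIM foliation}\label{prelim}

Let $\sigma(t)=\max(t,0)$, applied entrywise. A \emph{network} is given by
\[
z^1(x)=W_1x+b^1,\qquad z^{j+1}(x)=W_{j+1}\sigma(z^j(x))+b^{j+1},\qquad s=z^\ell:\R^d\to\R^C ,
\]
with $\ell\ge2$. The entries of $z^1,\dots,z^{\ell-1}$ are the \emph{neurons}, and a neuron is \emph{active} where it is strictly positive. We allow biases, as in \cite{tf}, and also the bias-free case $b^j=0$ of \cite{ntlf}. Put
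\[
m=C-1,\qquad f=(s_1-s_C,\dots,s_m-s_C):\R^d\to\R^m .
\]
We call $f$ the \emph{reduced score}. Except in Ex.~\ref{two}, \emph{we assume $m\ge2$}. The probability vector $\mathrm{softmax}(s)$ is the composition of $f$ with a diffeomorphism onto the open simplex. Hence, wherever $f$ is differentiable, the DIM distribution is $\cD_x=(\ker df_x)^\perp$.

Let $k(x)$ be the number of neurons that vanish at $x$, and let $\cH=\{x:k(x)>0\}$. A \emph{cell} is a nonempty set obtained by prescribing the sign, $+$, $0$ or $-$, of every neuron. Cells are convex and $f$ is affine on each of them. The cells outside $\cH$ are open and are called \emph{chambers}. On a chamber $R$ the distribution has a constant value $\cD_R$.

\begin{definition}
The \emph{DIM foliation} $\cF$ is the partition of $\R^d$ whose leaves are the points of $\cH$ and the slices $R\cap(x+\cD_R)$, for $x$ in a chamber $R$. Two foliations, or two germs of foliations, are \emph{equivalent} if a homeomorphism, or a germ of one, carries leaves onto leaves.
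\end{definition}

This is the foliation of the distribution $\widehat\cD$ of \cite{ntlf}, which is zero on $\cH$ and equals $\cD$ elsewhere. There $\cH$ is described as a union of hyperplanes. With several hidden layers the zero sets of neurons are bent hyperplanes, and we take exactly their union, as in \cite{tf}.

\begin{definition}
A point $x$ is \emph{ample} if, in each hidden layer, the number of neurons active at $x$ is at least $m$ plus the number of neurons of later layers that vanish at $x$. A network is \emph{ample} if all points of $\R^d$ are ample. A \emph{junction} is an ample point with
\[
3m\le k(x)\le d-m .
\]
\end{definition}

For one hidden layer with generic parameters, ampleness of the network just means that $\cD$ has rank $C-1$ on every chamber. For fixed $d$, $C$ and depth, a Gaussian network with biases and equal widths is ample with probability tending to one as the width grows (Prop.~\ref{wide}). Junctions already occur when $d\ge4m$, the first hidden layer has $4m$ neurons and the others have $m$ (Ex.~\ref{junc}).

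\section{Local models at singular points}\label{models}

Fix a point at which $k$ neurons vanish, and call them $t_1,\dots,t_k$, listed layer by layer. Move the point to the origin and subtract the value of $f$ there. All other neurons have constant sign nearby, so near the origin
\begin{equation}\label{model}
t_i(x)=\ip{w_i}{x}+\sum_{j<i}u_{ij}\,\sigma(t_j(x)),\qquad
f(x)=Ax+\sum_{i=1}^k q_i\,\sigma(t_i(x)).
\end{equation}
Here $u_{ij}=0$ unless $t_j$ belongs to an earlier layer than $t_i$. We call \eqref{model}, extended to all of $\R^d$, the \emph{local model}. For a given sign pattern, its coefficients are polynomials in the entries of $W_1,\dots,W_\ell$.

Suppose that $w_1,\dots,w_k$ are independent. Let $N$ be their span, the \emph{normal space}, and let $Z=N^\perp$. The map $t=(t_1,\dots,t_k)$ is invariant under translation by $Z$. Solving \eqref{model} for $\ip{w_i}{x}$ shows that $t:N\to\R^k$ is a homeomorphism whose inverse is linear on each orthant. For each \emph{label} $a=\pm i$, $1\le i\le k$, let $r_a\in N$ be the point with $t(r_a)=\pm e_i$, and put $\Gamma_{ab}=\ip{r_a}{r_b}$.

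A set $S$ of labels is \emph{admissible} if it contains no pair $\{a,-a\}$. It is \emph{maximal} if in addition $|S|=k$. For admissible $S$ the vectors $r_a$, $a\in S$, are independent, and we put
\[
F_S=Z+\sum_{a\in S}\R_{\ge0}\,r_a,\qquad V_S=\Span F_S .
\]
The relative interiors $F_S^\circ$ are the cells of the model, and the maximal $S$ give its chambers. The cones $F_S\cap N$ form the \emph{normal fan}.

Suppose also that $A|_Z$ is onto. Let $Y\subset Z$ be the orthogonal complement of $\ker A|_Z$, so that $\dim Y=m$. Define
\[
E=N\oplus Y,\qquad \zeta_a=-(A|_Y)^{-1}f(r_a)\in Y,\qquad v_a=r_a+\zeta_a,
\]
\begin{equation}\label{DS}
\cD_S=\{x\in V_S\cap E:\ \ip{v_a}{x}=0\text{ for all }a\in S\}.
\end{equation}
Since $f(v_a)=0$, the kernel of $d(f|_{F_S})$ is $E^\perp\oplus\Span\{v_a:a\in S\}$. Thus $\cD_S$ is the DIM distribution of the restriction of $f$ to $F_S$. For maximal $S$ it is $\cD$ itself, and $\cD_\emptyset=Y$. With $\Gamma_S=(\Gamma_{ab})_{a,b\in S}$, solving \eqref{DS} gives
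\begin{equation}\label{graph}
\cD_S=\Big\{y-\sum_{a\in S}\ip{\pi_{S,a}}{y}\,r_a:\ y\in Y\Big\},\qquad
\pi_{S,a}=\sum_{b\in S}(\Gamma_S^{-1})_{ab}\,\zeta_b .
\end{equation}

For a vector $\alpha$ indexed by labels, write $r(\alpha)=\sum\alpha_ar_a$ and $\zeta(\alpha)=\sum\alpha_a\zeta_a$. For $I\subset\{1,\dots,k\}$, let $\pm I$ be the corresponding set of $2|I|$ labels, and put
\[
N_I=\Span\{r_a:a\in\pm I\},\qquad \cR_I=\{\alpha\in\R^{\pm I}:r(\alpha)=0\}.
\]

\begin{definition}
A local model is \emph{nondegenerate} if $3m\le k\le d-m$, the $w_i$ are independent, $A|_Z$ is onto, and the following hold.
\begin{enumerate}
\item[(N1)] Any $m$ of the vectors $\zeta_a$ are independent.
\item[(N2)] Let $S$ be admissible. For distinct $a,b\in S$, the vectors $\pi_{S,a},\pi_{S,b}$ are independent. If $a,-a\notin S$, the vectors $\pi_{S\cup\{a\},a},\pi_{S\cup\{-a\},-a}$ are independent.
\item[(N3)] Let $S$ be maximal and $\lambda\in\R^S$. If $\sum_{a,b\in S}(\lambda_a-\lambda_b)\Gamma_{ab}\,\alpha_a\beta_b=0$ for all $\alpha,\beta\in\R^S$ with $\zeta(\alpha)=\zeta(\beta)=0$, then all $\lambda_a$ are equal.
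\item[(N4)] If $\dim\cR_I\ge m$, then $\zeta(\cR_I)=Y$.
\item[(N5)] If $|I|=m$, no nonzero vector of $N_I$ is orthogonal to $N_{I^c}$.
\end{enumerate}
\end{definition}

\begin{observation}\label{twist}
Let $S$ be admissible and $a,-a\notin S$. By \eqref{DS} and \eqref{graph}, $\cD_{S\cup\{a\}}\cap V_S$ is the hyperplane of $\cD_S$ given by $y\perp\pi_{S\cup\{a\},a}$. By (N2) the hyperplanes for $a$ and $-a$ are different. Therefore $\cD_{S\cup\{a\}}\ne\cD_{S\cup\{-a\}}$, and
\begin{equation}\label{sum}
\cD_S=(\cD_{S\cup\{a\}}\cap V_S)+(\cD_{S\cup\{-a\}}\cap V_S).
\end{equation}
In this way the discontinuity of $\cD$ transmits information to the singular set, although $\widehat\cD$ vanishes there.
\end{observation}

\begin{proposition}\label{generic}
For each architecture, with or without biases, there is a nonzero polynomial in the parameters such that, wherever it does not vanish:
\begin{enumerate}
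\item all minors of $W_1$ are nonzero;
\item the local model at every junction is nondegenerate;
\item if the architecture has biases, the $w_i$ are independent in the local model at every point.
\end{enumerate}
\end{proposition}

\begin{proof} This is proved in App.~\ref{app-gen}. \end{proof}

We fix such a polynomial, and call a network \emph{generic} if the polynomial is nonzero at its parameters. The generic parameters form an open set of full measure.

\section{Rigidity at junctions}\label{loc-sec}

We now compare two networks with the same $d$ and $C$. Primes refer to the second one.

\begin{theorem}\label{local}
Let $C\ge3$, and let $x,x'$ be junctions of two generic networks, with or without biases, with local models $f,f'$. The germs of the DIM foliations at $x$ and $x'$ are equivalent if and only if there are a linear isometry $O:N\to N'$, carrying the normal fan onto the normal fan, and a matrix $M\in\GL_m(\R)$ such that
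\[
f'\circ O=Mf\quad\text{on }N .
\]
In particular, the angles between the rays of the normal fan, and the dihedral angles of the chambers at $x$, are preserved by such equivalences.
\end{theorem}

For the next three lemmas, let $h$ be an equivalence between the germs at $0$ of two nondegenerate models. It is defined on a small open ball $B$ centred at $0$.

The set $\cH$ is the union of the one-point leaves, so $h$ preserves it. Moreover, $2^{k(x)}$ is the least number of components of $U\setminus\cH$, as $U$ ranges over the small open neighbourhoods of $x$. Hence $k'(h(x))=k(x)$. The connected set $F_S^\circ\cap B$ is therefore mapped into a single cell of the same dimension. The same applies to $h^{-1}$, so $h$ induces a bijection between admissible sets. By continuity this bijection preserves inclusion, so it comes from a bijection of labels that respects opposite pairs. Conditions (N1)--(N5) are invariant under such relabellings. We may thus assume that
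\[
h(F_S^\circ\cap B)\subset (F'_S)^\circ\quad\text{for every admissible }S .
\]

\begin{lemma}\label{down}
If $x,y\in F_S\cap B$ and $x-y\in\cD_S$, then $h(x)-h(y)\in\cD'_S$.
\end{lemma}

\begin{proof}
It is enough to prove this locally in $F_S^\circ\cap B$. Indeed, convexity then gives it for all $x,y\in F_S^\circ\cap B$. For boundary points, apply a homothety with centre in $F_S^\circ\cap B$ and ratio $1-\varepsilon$, and let $\varepsilon\to0$.

We use descending induction on $|S|$. For maximal $S$ the local statement holds because $h$ preserves leaves. Otherwise choose $a$ with $a,-a\notin S$. By \eqref{sum}, a small displacement along $\cD_S$ in $F_S^\circ$ is the sum of two small displacements in $F_S^\circ$, one along each $\cD_{S\cup\{\pm a\}}$. By induction their images lie in $\cD'_{S\cup\{\pm a\}}\cap V'_S$, which is contained in $\cD'_S$.
\end{proof}

\begin{lemma}\label{web}
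Near $0$, the restriction $h|_Y$ is a linear isomorphism $L_0:Y\to Y'$. There are numbers $\mu_a\ne0$ such that $L_0^T(\mu_a\zeta'_a)=\zeta_a$ for every label $a$.
\end{lemma}

\begin{proof}
Lemma~\ref{down} with $S=\emptyset$ gives $h(Y\cap B)\subset Y'$. With $S=\{a\}$ it shows that on $Y\cap B$ the number $\ip{\zeta'_a}{h(y)}$ depends only on $\ip{\zeta_a}{y}$.

Choose $m+1$ labels. By (N1), there are linear coordinates on $Y$ in which the corresponding forms $\ip{\zeta_a}{\cdot}$ are nonzero multiples of $y_1,\dots,y_m$ and $y_1+\dots+y_m$. Choose such coordinates on $Y'$ too. On a small cube we then have
\[
h(y)=(\phi_1(y_1),\dots,\phi_m(y_m)),\qquad \phi_j(0)=0,
\]
and $\sum\phi_j(y_j)$ depends only on $\sum y_j$. It follows that all $\phi_j$ equal one function $\phi$. Since $m\ge2$, it also follows that $\phi$ is additive near $0$. Being continuous and injective, $\phi$ is linear and nonzero near $0$. Finally, $L_0$ maps $Y\cap\zeta_a^\perp$ onto $Y'\cap(\zeta'_a)^\perp$ for every $a$, which is the last assertion.
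\end{proof}

Put $\tilde r_a=\mu_ar'_a$, $\tilde\zeta_a=\mu_a\zeta'_a$ and $\tilde v_a=\mu_av'_a$. Then $\ip{\tilde v_a}{h(y)}=\ip{v_a}{y}$ for small $y\in Y$. We now carry this identity back up to the larger cells.

\begin{lemma}\label{up}
Let $S$ be admissible and $a\in S$. For all sufficiently small $x\in F_S\cap E$,
\[
h(x)\in E'\qquad\text{and}\qquad\ip{\tilde v_a}{h(x)}=\ip{v_a}{x}.
\]
Likewise, for small $x\in F'_S\cap E'$ we have $h^{-1}(x)\in E$ and $\ip{v_a}{h^{-1}(x)}=\ip{\tilde v_a}{x}$.
\end{lemma}

\begin{proof}
By \eqref{DS} and Lemma~\ref{down}, the two assertions about $h$ are unaffected if we move $x$ along $\cD_S$ inside $F_S\cap B$. Write $x=y+\sum_{b\in S}\tau_br_b$ with $y\in Y$ and $\tau_b\ge0$. We use induction on $|S|$.

If $S=\{a\}$, then $\pi_{S,a}\ne0$. By \eqref{graph}, a move of length $O(|x|)$ brings $x$ into $Y$, where the assertions are known.

Otherwise choose $b\in S\setminus\{a\}$. By \eqref{graph} and (N2), some vector of $\cD_S$ has $\tau_a=0$ and $\tau_b=-1$. Move $x$ along it until the first moment at which some $\tau_c$, $c\ne a$, is zero. The move has length $O(|x|)$, stays in $F_S\cap E$, and ends in $F_{S\setminus\{c\}}$. The induction hypothesis applies there.

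The proof for $h^{-1}$ is the same.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{local}]
Let $h$ be an equivalence. For a small fixed $\varepsilon>0$, the point $h^{-1}(\varepsilon r'_a)$ lies in $F_{\{a\}}^\circ\cap E$. So we can write
\[
h^{-1}(\varepsilon r'_a)=\varepsilon\mu_a^{-1}(\lambda_ar_a+y_a),\qquad y_a\in Y,\quad\lambda_a/\mu_a>0 .
\]
If $b\ne-a$, then $\varepsilon r'_a\in F'_{\{a,b\}}$. Pairing with $v_b$ and using Lemma~\ref{up}, we get
\begin{equation}\label{gram1}
\ip{\tilde r_a}{\tilde r_b}=\lambda_a\Gamma_{ab}+\ip{y_a}{\zeta_b}\qquad(b\ne-a).
\end{equation}

\emph{Step 1: the $\lambda_a$ are equal.}
The left side of \eqref{gram1} is symmetric. Hence, for $a,b$ in a maximal set $S$,
\[
(\lambda_a-\lambda_b)\Gamma_{ab}=\ip{y_b}{\zeta_a}-\ip{y_a}{\zeta_b}.
\]
Multiply by $\alpha_a\beta_b$ and sum, where $\zeta(\alpha)=\zeta(\beta)=0$. The right side gives zero, so by (N3) the $\lambda_a$ are constant on $S$. As $S$ is arbitrary, they all equal one number $\lambda\ne0$.

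Now $\ip{y_a}{\zeta_b}=\ip{y_b}{\zeta_a}$ on $S$. If $\alpha\in\R^S$ and $\zeta(\alpha)=0$, then $\sum\alpha_ay_a$ is orthogonal to all $\zeta_b$, $b\in S$, so it is zero. Thus there is a linear map $T:Y\to Y$ with $y_a=T\zeta_a$ for $a\in S$. Two maximal sets that differ in one label share at least $m$ labels, so $T$ is independent of $S$ by (N1). We obtain
\begin{equation}\label{gram2}
\ip{\tilde r_a}{\tilde r_b}=\lambda\Gamma_{ab}+\ip{T\zeta_a}{\zeta_b}\qquad(b\ne-a).
\end{equation}

\emph{Step 2: $T=0$.}
Let $I$ index the $m$ neurons that come last in the layer ordering of the \emph{second} model. By the triangular form of \eqref{model}, the $2m$ vectors $\tilde r_a$, $a\in\pm I$, are orthogonal to the vectors $w'_j$ of the other $k-m$ neurons. They therefore span at most $m$ dimensions, and their space of linear relations $\tilde\cR\subset\R^{\pm I}$ has dimension at least $m$. For $\alpha\in\tilde\cR$, equation \eqref{gram2} gives
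\begin{equation}\label{rel}
\lambda\ip{r(\alpha)}{r_b}+\ip{T\zeta(\alpha)}{\zeta_b}=0\qquad(b\notin\pm I).
\end{equation}
Taking linear combinations, we see that $T\zeta(\alpha)$ is orthogonal to $\zeta(\cR_{I^c})$. Since
\[
\dim\cR_{I^c}\ge2(k-m)-k\ge m,
\]
condition (N4) yields $T\zeta(\alpha)=0$. Then \eqref{rel} says that $r(\alpha)\perp N_{I^c}$, so $r(\alpha)=0$ by (N5). Hence $\tilde\cR\subset\cR_I$. On the other hand $\dim\cR_I\le m$, because the $r_i$ with $i\in I$ are independent. So $\tilde\cR=\cR_I$, and this space has dimension $m$. By (N4) we have $\zeta(\tilde\cR)=Y$, and therefore $T=0$.

\emph{Step 3: the isometry.}
Now $\ip{\tilde r_a}{\tilde r_b}=\lambda\Gamma_{ab}$ for $b\ne-a$. Taking $b=a$ gives $\lambda>0$, and so $\mu_a>0$. For every maximal $S$ there is an isometry $O_S:N\to N'$ with $\tilde r_a=\sqrt\lambda\,O_Sr_a$ for $a\in S$.

Suppose two maximal sets differ by exchanging $a$ and $-a$. Their isometries agree on the hyperplane spanned by the common rays. The vectors $r_a,r_{-a}$ lie on opposite sides of this hyperplane, and $\tilde r_a,\tilde r_{-a}$ lie on opposite sides of its image. The two isometries therefore act in the same way on the two sides, so they are equal. Thus all $O_S$ equal one isometry $O$, which carries the normal fan onto the normal fan. Moreover,
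\[
\sqrt\lambda\,f'(Or_a)=f'(\tilde r_a)=-A'\tilde\zeta_a=-A'L_0^{-T}\zeta_a=A'L_0^{-T}(A|_Y)^{-1}f(r_a).
\]
By linearity on each cone, $f'\circ O=Mf$ on $N$, where
\begin{equation}\label{M}
M=\lambda^{-1/2}A'L_0^{-T}(A|_Y)^{-1}.
\end{equation}
We also record that the map $L=\lambda^{-1/2}O\oplus L_0:E\to E'$ satisfies $L^T\tilde v_a=v_a$. By \eqref{DS},
\begin{equation}\label{L}
L\cD_S=\cD'_S\quad\text{for every admissible }S .
\end{equation}

\emph{The converse.}
Given $O$ and $M$, label the rays so that $Or_a=\mu_ar'_a$ with $\mu_a>0$. Put $\lambda=1$ and define $L_0$ by \eqref{M}. The identity $f'(Or_a)=Mf(r_a)$ gives $\tilde\zeta_a=L_0^{-T}\zeta_a$, so \eqref{L} holds again. Extend $L$ by any isomorphism $E^\perp\to(E')^\perp$. The resulting linear map sends each $F_S$ to $F'_S$ and each $\cD_S$ to $\cD'_S$, so it is an equivalence.
\end{proof}

A single junction is enough to make the foliation unstable.

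\begin{corollary}\label{unstable}
Let $C\ge3$. Through every generic network with a junction there is a smooth arc of networks, along which only $W_1$ varies, that meets each equivalence class of DIM foliations in finitely many points.
\end{corollary}

\begin{proof}
Let $x$ be a junction. Let $\Lambda_\varepsilon$ be the linear map that fixes $Z$ pointwise, fixes $r_2,\dots,r_k$, and sends $r_1$ to $r_1+\varepsilon r_2$. Replace $W_1$ by $W_1\Lambda_\varepsilon^{-1}$. For small $\varepsilon$ the new network is generic and has a junction at $\Lambda_\varepsilon x$, with rays $\Lambda_\varepsilon r_a$.

The angle between $r_1+\varepsilon r_2$ and $r_2$ is strictly monotone in $\varepsilon$, and each normal fan has finitely many rays. By Thm.~\ref{local}, each class of germs occurs at $\Lambda_\varepsilon x$ for only finitely many $\varepsilon$. Finally, any one DIM foliation has only finitely many germs up to translation, at most one for each cell. So it is equivalent to only finitely many foliations of the arc.
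\end{proof}

\section{Global rigidity and moduli}\label{glob-sec}

A \emph{similarity} is a map $x\mapsto\rho Ox+x_0$, with $\rho>0$ and $O$ orthogonal.

\begin{theorem}\label{global}
Let $C\ge3$ and $d\ge4(C-1)$. Let $f,f'$ be the reduced scores of two generic ample networks with biases, of any depths and widths. Their DIM foliations are equivalent if and only if
\begin{equation}\label{same}
f'\circ g=Mf+c\quad\text{on }\R^d
\end{equation}
for some similarity $g$, some $M\in\GL_m(\R)$ and some $c\in\R^m$. Moreover, every equivalence coincides with such a similarity on all cells of dimension at most $m$.
\end{theorem}

\begin{proof}
Some first-layer neuron is active at every input, so $W_1$ is not surjective. As it has full rank, it is injective. Consequently the closure of a chamber contains no line. By Prop.~\ref{generic}(3) and Sec.~\ref{models}, this closure is a simple polyhedron, and the relative interiors of its faces are cells. Each face has a vertex, and the vertices are connected by edges. Every point of an $m$-dimensional cell is a junction, since $k=d-m\ge3m$. At such a point $Y=Z$ and $E=\R^d$.

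In particular $\dim\cD_R=m$ for every chamber $R$. Two chambers that share a facet also share an $m$-face, so they have different $\cD_R$ by Obs.~\ref{twist}. Hence $\cH$ is exactly the set where $f$ is not locally affine. If \eqref{same} holds, then $g(\cH)=\cH'$. The linear part of $g$ also matches the kernels of the differentials and their orthogonal complements, so $g$ is an equivalence.

Conversely, let $h$ be an equivalence. As in Sec.~\ref{loc-sec}, it preserves $k(x)$. The cells are the components of the level sets of $k$, so $h$ maps cells onto cells.

Let $P$ be an $m$-dimensional cell, with direction space $Z_P$. By Lemma~\ref{web}, $h$ is locally affine on $P$, hence affine on $\overline P$. The proof of Thm.~\ref{local}, applied at one point of $P$, provides a linear map
\[
L_P=\rho_PO_P\oplus d(h|_P)\quad\text{on }Z_P^\perp\oplus Z_P ,
\]
with $\rho_P>0$ and $O_P$ an isometry of normal fans. Let $R$ be a chamber with $P\subset\overline R$. By \eqref{L}, $L_P\cD_R=\cD'_{h(R)}$. Also, $O_P$ sends the inner unit normals of the facets of $\overline R$ containing $P$ to those of the corresponding facets of $h(\overline R)$.

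\emph{Each $L_P$ is conformal.}
Fix a chamber $R$ and a vertex $x$ of $\overline R$. The inner unit normals of the $d$ facets at $x$ form a basis. Any two of these facets contain a common $m$-face, so $h$ preserves all inner products of these normals. Thus one orthogonal map $O$ of $\R^d$ sends them to the corresponding normals at $h(x)$.

For each $m$-face $P$ of $\overline R$ at $x$, the map $O$ extends $O_P$. Therefore
\[
Q_P=O^{-1}L_P-\rho_P\,\mathrm{Id}
\]
vanishes on $Z_P^\perp$ and has image in $Z_P$. It follows that
\[
O^{-1}\cD'_{h(R)}=O^{-1}L_P\cD_R\subset\cD_R+Z_P .
\]
The $d$ edge directions at $x$ form a basis, and $d-m\ge2m$, so some $2m$ of them are independent modulo $\cD_R$. Divide them between two $m$-faces $P_1,P_2$. Then $(\cD_R+Z_{P_1})\cap(\cD_R+Z_{P_2})=\cD_R$, and hence $O^{-1}\cD'_{h(R)}=\cD_R$.

For every $m$-face $P$ at $x$ we now have $Q_P\cD_R\subset\cD_R\cap Z_P$. This intersection is zero by \eqref{DS} and (N1). By \eqref{graph}, $\cD_R+Z_P^\perp=\R^d$. Therefore $Q_P=0$, that is, $L_P=\rho_PO$.

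\emph{The similarities agree.}
Let $g_P$ be the similarity with linear part $L_P$ that equals $h$ on $\overline P$. If two $m$-faces of $\overline R$ at $x$ share an edge, their similarities have the same orthogonal part and agree on that edge, so they are equal. Since $m\ge2$, this links all $m$-faces of $\overline R$ at $x$. Adjacent vertices of $\overline R$ lie in a common $m$-face, so $g_P$ is the same for all $m$-faces of $\overline R$. Any two chambers are joined by a chain in which consecutive chambers share a facet, and thus an $m$-face. So all $g_P$ equal one similarity $g$. It agrees with $h$ on all cells of dimension at most $m$.

\emph{The scores agree.}
Each facet of $\overline R$ contains an $m$-face, on which $g=h$, and the orthogonal part of $g$ sends its inner normal to the corresponding one. Hence $g(R)=h(R)$. Since $g$ is conformal and sends $\cD_R$ to $\cD'_{h(R)}$, the affine maps $f$ and $f'\circ g$ on $R$ have surjective differentials with the same kernel. So $f'\circ g=M_Rf+c_R$ on $\overline R$, with $M_R$ invertible. The image under $f$ of an $m$-face has nonempty interior in $\R^m$. Adjacent chambers therefore have the same pair $(M_R,c_R)$, which proves \eqref{same}.
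\end{proof}

\begin{observation}\label{repair}
A different smoothing along $\cH$ cannot avoid rigidity. For a network as in Thm.~\ref{global}, let $\Delta$ be any smooth integrable distribution equal to $\cD$ outside $\cH$. By continuity of its generators, as in \cite[App.~A]{ntlf}, $\Delta_x\subset\cD_R$ whenever $x\in\overline R$. Adjacent chambers have different $\cD_R$, so $\Delta$ has rank less than $m$ on $\cH$. Its $m$-dimensional leaves are therefore exactly those of $\cF$. An equivalence between two such foliations is then an equivalence of the DIM foliations, and it forces \eqref{same}.
\end{observation}

We can now state the lower bound. The transformations $(g,M,c)$ form a group of dimension
\[
\delta=\binom{d+1}{2}+1+m(m+1).
\]

\begin{corollary}\label{moduli}
Let $C\ge3$ and $d\ge4(C-1)$. Fix an architecture with biases, and let $\Theta$ be a nonempty semialgebraic set of generic ample parameters with pairwise different reduced scores. Then $\Theta$ contains a semialgebraic set of dimension at least $\dim\Theta-\delta$ whose DIM foliations are pairwise inequivalent.

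In particular, for one hidden layer of sufficiently large width $n$, there is a semialgebraic family of pairwise inequivalent DIM foliations of dimension at least
\[
n(d+m)-\binom{d+1}{2}-m^2-1 .
\]
\end{corollary}

\begin{proof}
By Thm.~\ref{global} and the Tarski--Seidenberg theorem, equivalence of foliations is a semialgebraic relation on $\Theta$. Each class is a semialgebraic image of a set of triples $(g,M,c)$, so its dimension is at most $\delta$. We use two standard facts \cite[Ch.~4 and 6]{vdd}. A semialgebraic equivalence relation has a semialgebraic set of representatives. A semialgebraic surjection whose fibres have dimension at most $\delta$ lowers dimension by at most $\delta$. Together they give the first assertion.

For one hidden layer and large $n$, the ample parameters form a semialgebraic set of positive measure, by Prop.~\ref{wide}. Choose a generic interior point, and write
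\[
f(x)=c+\sum_{j=1}^nq_j\,\sigma(\ip{w_j}{x}+b_j).
\]
We may assume that all $q_j\ne0$. Fix the norms $|w_j|$ and the output parameters of $s_C$, and vary the remaining parameters slightly. This gives a set $\Theta$ of dimension $n(d+m)+m$. On $\Theta$ the function $f$ determines its $n$ distinct hyperplanes, hence the $(w_j,b_j)$. The jumps of $df$ then determine the $q_j$, and finally $c$ is determined. The first assertion applies.
\end{proof}

By positive homogeneity of $\sigma$, the reduced scores with one hidden layer of width $n$ depend on at most $n(d+m)+m$ parameters. So the last bound is optimal up to $\delta$, which does not depend on $n$.

\section{Conclusions}

The existence theorem of \cite{ntlf} cannot be improved to structural stability or to a finite topological classification. For generic networks with at least three classes, one junction already carries continuous invariants. For generic ample networks with biases, $C\ge3$ and $d\ge4(C-1)$, the foliation up to homeomorphism holds exactly as much information as the classifier up to similarities and affine changes of the reduced scores. In this range, whatever the foliation says about a dataset, it also retains every detail of the particular classifier.

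Our genericity statement concerns fully connected layers and does not cover shared weights. We do not claim that training produces generic or ample parameters, and we have not optimized the thresholds $3m$ and $4m$. The global classification of networks that are not ample remains open.

\appendix

\section{Genericity of the nondegeneracy conditions}\label{app-gen}

We prove Prop.~\ref{generic}. All conditions involved are semialgebraic, and a semialgebraic null set lies in the zero set of a nonzero polynomial. There are finitely many sign patterns, so we may treat them one at a time.

Whether a point is a junction depends only on its sign pattern. Fix a pattern that satisfies the inequalities defining a junction. Let $\mathcal M$ be the vector space of all coefficients $(w,u,A,q)$ in \eqref{model}, with $u_{ij}=0$ unless $t_j$ is in an earlier layer than $t_i$. Let $\Psi$ be the polynomial map from weight matrices to $\mathcal M$ that gives the local model. Explicitly, one drops the biases, and replaces $\sigma$ by the identity on the neurons marked $+$ and by zero on those marked $-$. This defines $\Psi$ whether or not the pattern is attained.

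\begin{lemma}\label{onto}
The map $\Psi$ is onto.
\end{lemma}

\begin{proof}
By ampleness we can choose disjoint chains of neurons marked $+$, each starting in the first layer and having one member per layer. One chain leads to each $t_i$, and one to each of $s_1,\dots,s_m$. We count the target as the last member of its chain.

Give the first member of the chain of $t_i$ the input weights $w_i$. Give each later member weight $1$ from its predecessor, and weight $u_{ij}$ from each $t_j$ in the preceding layer. Treat the chains of the scores in the same way, using the rows of $A$ and the entries of the $q_j$. Set all other weights to zero. The resulting model is $(w,u,A,q)$.
\end{proof}

\begin{lemma}\label{null}
The degenerate models lie in a proper algebraic subset of $\mathcal M$.
\end{lemma}

\begin{proof}
Since $k+m\le d$, the $w_i$ and the rows of $A$ are jointly independent outside a proper algebraic set. There $A|_Z$ is onto, and we put
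\[
G=(\ip{w_i}{w_j})_{i,j}^{-1},\qquad c_a=f(r_a),\qquad\eta_a=(\ip{w_j}{r_a})_j\in\R^k .
\]
By \eqref{model}, $\eta_a$ depends only on $u$, and $\Gamma_{ab}=\eta_a^TG\eta_b$. Conditions (N1)--(N5) are unchanged if we replace $\zeta_a\in Y$ by $c_a\in\R^m$. So they depend only on the triple $(G,u,c)$.

This triple is a rational function of the model. It takes every value with $G$ positive definite, because $c_{-i}=Ar_{-i}$ and $c_i=Ar_i+q_i$, and the $r_{-i}$ form a basis of $N$. It therefore suffices to show that each condition fails on a null set of triples. We use Fubini's theorem.

\emph{Conditions (N1), (N2), (N4).}
Fix $G$ and $u$, and vary $c$. Condition (N1) holds almost everywhere. So does (N4), since $\cR_I$ depends only on $u$. The map $(c_a)_{a\in S}\mapsto(\pi_{S,a})_{a\in S}$ is a linear bijection, which gives the first part of (N2). For the second part, $\pi_{S\cup\{a\},a}$ is a positive multiple of $c_a$ plus a combination of the $c_b$ with $b\in S$. The two vectors in question thus vary freely with $c_a$ and $c_{-a}$.

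\emph{Condition (N3).}
Fix $u$, and fix $c$ satisfying (N1). As $G$ varies, $\Gamma_S$ depends linearly on $G$ and takes all positive definite values. Number the elements of $S$ as $1,\dots,k$, and put $e=k-m$, so that $e\ge m+2$. Let $\xi_1,\dots,\xi_k$ be the coordinate forms on the $e$-dimensional space $\{\alpha\in\R^S:\sum\alpha_ac_a=0\}$. By (N1), any $e$ of them are independent. Condition (N3) says that the linear map
\[
\lambda\longmapsto\sum_{a<b}(\lambda_a-\lambda_b)\,\Gamma_{ab}\;\xi_a\wedge\xi_b
\]
has rank $k-1$, the largest possible. This is the nonvanishing of some minor, so one example of $\Gamma_S$ suffices.

Take diagonal entries $1$. Take $\Gamma_{1j}=\Gamma_{j1}=\varepsilon$ for $2\le j\le e$, and $\Gamma_{2j}=\Gamma_{j2}=\varepsilon$ for $j>e$. Let the other entries be zero. For small $\varepsilon>0$ this matrix is positive definite. A vector $\lambda$ in the kernel satisfies
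\[
\xi_1\wedge\sum_{j=2}^{e}(\lambda_1-\lambda_j)\xi_j+\xi_2\wedge\sum_{j>e}(\lambda_2-\lambda_j)\xi_j=0 .
\]
Take the exterior product with $\xi_1$. The $m+2$ forms $\xi_1,\xi_2,\xi_{e+1},\dots,\xi_k$ are independent, so $\lambda_j=\lambda_2$ for $j>e$. The remaining term gives $\lambda_j=\lambda_1$ for $j\le e$.

\emph{Condition (N5).}
Fix $u$. Let $X_1$ be the span of the $\eta_a$ with $a\in\pm I$, and $X_2$ the span of the others. We need the pairing $G:X_1\times X_2\to\R$ to have rank $\dim X_1$, and again one example of $G$ suffices. Since
\[
\dim X_1\le2m\le k-m\le\dim X_2,
\]
some complement of $X_2$ in $\R^k$ meets $X_1$ only in $0$. Choose an inner product $G$ for which it is the orthogonal complement of $X_2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{generic}]
Part (1) is clear. By Lemma~\ref{onto}, a nonzero polynomial on $\mathcal M$ remains nonzero after composition with $\Psi$. So Lemma~\ref{null} gives part (2), with a polynomial that does not involve the biases.

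Part (3) is the transversality of \cite{gl,masden}, and we include the argument. Fix any sign pattern. Replace $\sigma$ by the identity on the neurons marked $+$ and by zero on all others. A point with this pattern solves a system
\[
\ip{w_i}{x}+b_i+\gamma_i=0,\qquad i=1,\dots,k .
\]
Here $b_i$ is the bias of the vanishing neuron $t_i$, and neither $w_i$ nor $\gamma_i$ depends on $b_1,\dots,b_k$. If the $w_i$ are dependent, the system is solvable only for $(b_1,\dots,b_k)$ in a proper affine subspace. By Fubini's theorem, part (3) fails on a null set.
\end{proof}

\section{Examples}\label{app-ex}

\begin{proposition}\label{wide}
Fix $d$, $C$ and $\ell$. Let every hidden layer have width $n$, and let all weights and biases be independent centred Gaussians with positive variances. Then the network is generic almost surely, and it is ample with probability at least $1-n^{O(1)}2^{-n}$.
\end{proposition}

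\begin{proof}
The generic parameters have full measure, and for them $k(x)\le d$ at every $x$. So it suffices that every layer always has at least $d+m$ active neurons.

An arrangement of $n$ hyperplanes in dimension at most $d$ has at most $(2n+1)^d$ cells. Hence the first $j$ layers define at most $(2n+1)^{dj}$ cells. Multiply the incoming weights and the bias of each neuron of layer $j$ by an independent random sign. This changes neither the law of the first $j$ layers nor their cells. On each cell at least $n-d$ neurons of layer $j$ are nonzero, and their signs are now independent and uniform. The probability that fewer than $d+m$ are positive is at most $(n+1)^{d+m}2^{d-n}$. A union bound over cells and layers finishes the proof.
\end{proof}

\begin{example}\label{junc}
Let $d\ge4m$, let the first hidden layer have at least $4m$ neurons, and let the others have at least $m$. In a generic network any $4m$ rows of $W_1$ are independent. So there is a point at which exactly $3m$ first-layer neurons vanish and at least $m$ are active. It is a junction whenever all weights and biases of the later hidden layers are positive. Thus Cor.~\ref{unstable} applies on a nonempty open set of parameters of every such architecture. With one hidden layer it applies to all generic parameters.
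\end{example}

\begin{example}\label{two}
Thm.~\ref{local} fails for $C=2$. Let $3\le k\le d-1$, let $w_1,\dots,w_d$ be any basis of $\R^d$, and let $w_0$ satisfy $\ip{w_i}{w_0}=1$ for $1\le i\le d$. Consider the local model
\[
f(x)=\ip{w_0}{x}+\sum_{j\le k}q_j\,\sigma(\ip{w_j}{x}),
\]
with the scalars $q_j$ small. It occurs at a junction of a network with one hidden layer and $k+1$ neurons. Define $\Phi:\R^d\to\R^d$ by
\[
\ip{w_i}{\Phi(\tau)}=\tau_i+\sum_{j\le k}q_j\ip{w_i}{w_j}\big(\sigma(\tau_j)-\sigma(\tau_j-\tau_i)\big),\qquad1\le i\le d .
\]
This is a linear isomorphism plus a map with small Lipschitz constant, so it is a homeomorphism. The sum is at most $|\tau_i|/2$ in absolute value, so $\ip{w_i}{\Phi(\tau)}$ has the sign of $\tau_i$. Where $\tau_1\cdots\tau_k\ne0$, the derivative of $\Phi$ in the direction $(1,\dots,1)$ is $\nabla f(\Phi(\tau))$.

Hence $\Phi^{-1}$ carries $\cF$ to one fixed foliation. Its leaves are the points of $\{\tau_1\cdots\tau_k=0\}$ and the maximal intervals parallel to $(1,\dots,1)$ in the complement. The angles between $w_1,\dots,w_k$ were arbitrary. Up to positive rescaling of the $w_j$, these examples contain an open set of local models, so genericity does not restore rigidity for two classes.
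\end{example}

\end{document}
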